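# The Size of Tax Menus with and without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many income levels a Mirrleesian planner needs, in the worst case, to come within $\delta$ of optimal welfare. There are arbitrarily many types on a common bounded set of bundles, with uniformly smooth utilities whose marginal utilities are bounded away from zero. With lotteries the answer is $\Theta(1/\delta)$, and an equally spaced grid attains it. Without lotteries the answer is $\exp(\Theta(1/\delta))$. The exponential lower bound holds for separable, strictly concave preferences with only two coefficients of relative risk aversion, and it also applies to the number of brackets of a piecewise linear tax. Yet a menu of $O(1/\delta)$ two-point lotteries, each nearly deterministic, always comes within $\delta$ of the deterministic optimum. These results give the sharp worst-case grid size for the Lagrangian method of Shen, Kübler, Yang and Zhou in this class of tax problems.

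## 1 Introduction

Optimal tax problems with multidimensional types are non-convex, and global solution methods rely on grids. Shen, Kübler, Yang and Zhou (2025, henceforth SKYZ) compute optimal lotteries by repeatedly maximizing a Lagrangian over an income grid. They compare this method with linear programming and with exhaustive search for a deterministic solution. All three costs depend on how fine the grid must be. On the basis of a heuristic quadratic example, their Appendix B.2 takes order $\delta^{-1/2}$ points per axis as typical for accuracy $\delta$.

In this paper, we find the worst-case grid size with and without lotteries. The bounds are uniform in the number of types and concern allocations that satisfy every constraint exactly. We assume a common box of bundles and uniformly smooth, strictly monotone utilities (Definition 2.1).

For lotteries, an equally spaced grid of $P$ incomes loses $O(1/P)$. No choice of $P$ incomes does better in the worst case, even when everyone has logarithmic utility of consumption. The grid size is therefore of order $1/\delta$, and it cannot be reduced to $\delta^{-1/2}$.

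Our main result is that no polynomial bound holds for deterministic allocations. Fix any two distinct positive coefficients of relative risk aversion. For every $P$, we construct an economy with these two coefficients in which each tax schedule with $P$ linear brackets falls short of the deterministic optimum by at least a constant times $1/\log P$. A matching upper bound shows that this rate is sharp. In the same economy, $P$ contracts that randomize with probability $O(1/P)$ fall short by only $O(1/P)$. Randomization can thus shorten a tax menu exponentially.

The reason is as follows. Shortening a menu creates small incentive violations, which the planner must remove by penalizing the contracts that cost her most. Agents with different risk aversion value a penalty in consumption differently. The required penalty can then grow geometrically along a chain of incentive constraints. A small probability of the worst bundle, in contrast, scales every agent's surplus by the same factor.

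Our lower bounds use specially constructed convex disutilities of labor. We do not claim them for the log-isoelastic calibration of SKYZ. Our common income range also replaces their wage-dependent income cap.

**Related Literature.** Lotteries have long been used to convexify incentive problems (Prescott and Townsend, 1984) and to raise welfare in taxation (Weiss, 1976; Brito et al., 1995). Judd et al. (2017) compute deterministic tax schedules with several dimensions of heterogeneity.

The closest work concerns finite menus under quasilinear utility. Wilson (1993) obtains a loss of order $P^{-2}$ in smooth one-dimensional models, and Bergemann, Yeh and Zhang (2021) obtain order $P^{-2/d}$ with $d$ products. With bounded values and a fixed number of goods, menus of size polynomial in $1/\delta$ suffice (Hart and Nisan, 2019). Gonczarowski (2018) proves a polynomial lower bound for two goods. Carbajal and Mu'alem (2026) study the limits of simple mechanisms under hard private budgets, which lie outside our smooth class. We know of no earlier lower bound that is exponential in $1/\delta$ for a single income and smooth concave preferences.

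Our upper bounds adapt the discounting argument attributed to Nisan (Balcan et al., 2008; Madarász and Prat, 2017; Hart and Nisan, 2025). Under quasilinearity, it turns $\epsilon$-incentive compatibility into exact incentive compatibility at cost $O(\sqrt\epsilon)$; see Balseiro, Besbes and Castro (2021) and Conitzer et al. (2021) for refinements. We combine it with payment in probabilities (Roth and Malouf, 1979) and with Minty's (1962) parametrization of monotone relations.

**Roadmap.** Section 2 gives the setup and two lemmas. Section 3 treats lotteries, and Section 4 treats deterministic schedules. Section 5 draws the computational implications, and Section 6 concludes. All proofs are in Appendix A.

## 2 General Setup

### 2.1 The planning problem

There is a finite set of types $\theta$, with population shares $\pi_\theta$ and utilities $u_\theta$. A *bundle* $z=(c,y)$ of consumption and income lies in a box $Z=[\underline c,\bar c]\times[\underline y,\bar y]$. A *contract* is a probability measure on $Z$, and functions of bundles extend to contracts by taking expectations.

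An *allocation* $x$ gives a contract $x_\theta$ to each type. Its welfare is $W(x)=\sum_\theta\pi_\theta u_\theta(x_\theta)$. It is *$\epsilon$-feasible* if

$$
u_\theta(x_\theta)\ge u_\theta(x_{\theta'})-\epsilon\quad\text{for all }\theta,\theta',
\qquad
\sum_\theta\pi_\theta\,\mathbb E_{x_\theta}[c-y]\le\epsilon .
$$

It is *feasible* if this holds with $\epsilon=0$, and *deterministic* if every contract is a single bundle. Let $W^L$ be the maximal welfare of a feasible allocation, and $W^D\le W^L$ that of a feasible deterministic one.

**Definition 2.1.** For $M\ge2$, an economy is *$M$-regular* if:

1. the sides of $Z$ have length at most $M$, and $\bar y-\underline c\ge1/M$;
2. each $u_\theta$ has an $M$-Lipschitz gradient, and both $\partial_cu_\theta$ and $-\partial_yu_\theta$ take values in $[1/M,M]$.

The definition restricts neither the number of types nor their shares. It covers log-isoelastic utilities with parameters in a compact set when $\underline c,\underline y>0$. The bundle $\underline z=(\underline c,\bar y)$ is the worst for every type, and giving it to everyone is feasible.

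**Definition 2.2.** An allocation *uses at most $P$ incomes* if all its contracts are supported on one set of $P$ income levels. Consumption is unrestricted. A deterministic allocation *has at most $P$ brackets* if its bundles lie on a union of $P$ straight lines.

The second notion covers every tax function that is affine on each of $P$ intervals, with jumps allowed. It also covers every deterministic allocation that uses at most $P$ incomes.

### 2.2 Shortening a menu and restoring feasibility

In the upper bounds, $C$ denotes a constant that depends only on $M$.

**Lemma 2.1.** Let $x$ be $\epsilon$-feasible in an $M$-regular economy, with $0<\epsilon\le1/2$. In each case below, there is a feasible allocation $x'$ with no more distinct contracts than $x$.

(a) In general, $W(x')\ge W(x)-C\sqrt\epsilon$. Each new contract gives a contract of $x$ with probability at least $1-C\sqrt\epsilon$, and $\underline z$ otherwise.

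(b) If $x$ is deterministic, $x'$ can be deterministic with $W(x')\ge W(x)-C/\log(1/\epsilon)$.

(c) If $x$ is deterministic and $u_\theta=\phi(c)-v_\theta(y)$ with a common $\phi$, then $x'$ can be deterministic with $W(x')\ge W(x)-C\sqrt\epsilon$.

*Proof.* See Appendix A.1. ∎

**Lemma 2.2.** In an $M$-regular economy, for every $P\ge1$ there is a deterministic $CP^{-2}$-feasible allocation with at most $P$ bundles and welfare at least $W^D-CP^{-2}$.

*Proof.* See Appendix A.2. ∎

Short menus are therefore always approximately feasible. What separates lotteries from deterministic schedules is the cost of making them exactly feasible.

## 3 Lotteries with Few Income Levels

**Theorem 3.1.** In every $M$-regular economy and for every $P\ge2$:

(i) some feasible allocation supported on the equally spaced $P\times P$ grid in $Z$ has welfare at least $W^L-C/P$;

(ii) some feasible allocation with at most $P$ distinct contracts has welfare at least $W^D-C/P$, where each contract gives one bundle with probability at least $1-C/P$, and $\underline z$ otherwise.

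*Proof.* See Appendix A.3. ∎

Neither rate can be improved.

**Theorem 3.2.** There are constants $M$ and $b>0$ with the following property. For every $P\ge2$, there is an $M$-regular economy with $2P+2$ types and utilities $\log c-v_\theta(y)$, with $v_\theta$ strictly convex, in which every feasible allocation using at most $P$ incomes has welfare at most $W^D-b/P$.

*Proof.* See Appendices A.4 and A.5. ∎

## 4 Deterministic Tax Schedules

Fix $\rho_A>\rho_B>0$, and let $\phi_A,\phi_B$ be the utilities of consumption with $\phi_i'(c)=c^{-\rho_i}$.

**Theorem 4.1.** There are constants $M$ and $b>0$, depending only on $\rho_A,\rho_B$, with the following property. For every $P\ge2$, there is an $M$-regular economy with $O(P)$ types such that:

1. each utility is $\phi_A(c)-v_\theta(y)$ or $\phi_B(c)-v_\theta(y)$, with $v_\theta$ strictly convex;
2. every feasible deterministic allocation with at most $P$ brackets has welfare at most

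$$W^D-\frac{b}{\log P}.$$

*Proof.* See Appendices A.4 and A.6. ∎

The construction starts from a hump-shaped tax schedule. Two *ladders*, each with $N\asymp\log P$ types, climb the hump. Consecutive types lie on opposite sides of it and have different risk aversion. Along the first ladder, incentive constraints shrink any utility shortfall geometrically. Along the second, they magnify any utility bonus geometrically.

Between the ladders lie $4P$ further types. If most ladder types stay near their intended incomes, the ladders pin down the bundles of these middle types with exponential precision. Those bundles lie on a strictly convex curve, so $P$ lines cannot serve most of them. The planner must then displace many ladder types or many middle types. Either choice costs order $1/N$.

When the grid is fixed in advance, far fewer types are needed.

**Corollary 4.1.** For every $P\ge2$, there is an economy with the regularity and preferences of Theorem 4.1 and only $O(\log P)$ types, in which every feasible deterministic allocation on the equally spaced grid of $P$ incomes has welfare at most $W^D-b/\log P$.

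*Proof.* See Appendix A.7. ∎

The next result shows that the rate in Theorem 4.1 is sharp, and that a single utility of consumption would not produce it.

**Proposition 4.1.** In every $M$-regular economy and for every $P\ge2$, some feasible deterministic allocation with at most $P$ bundles has welfare at least $W^D-C/\log P$. If $u_\theta=\phi(c)-v_\theta(y)$ with a common $\phi$, the loss is at most $C/P$.

*Proof.* See Appendix A.3. ∎

## 5 Computational Implications

Table 1 collects the results. Each loss is measured from the optimum of the corresponding unrestricted problem.

| Problem | Loss with $P$ incomes | Incomes needed for loss $\delta$ |
|---|---|---|
| Lotteries | $\Theta(1/P)$ | $\Theta(1/\delta)$ |
| Deterministic, separable with common $\phi$ | $\Theta(1/P)$ | $\Theta(1/\delta)$ |
| Deterministic, general | $\Theta(1/\log P)$ | $\exp(\Theta(1/\delta))$ |

*Table 1: Worst cases over $M$-regular economies, for fixed and sufficiently large $M$.*

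The first row gives a rule for applying Lagrangian iteration to regular economies. Take an equally spaced grid of $P$ incomes, compute a $P^{-2}$-optimal solution of the grid problem in the sense of SKYZ, and apply Lemma 2.1(a). The result is exactly feasible. By Theorem 3.1(i), its welfare is within $O(1/P)$ of $W^L$, whatever the number of types.

The third row strengthens their case for lotteries. Comparing the two problems on the same grid can understate the difficulty of the deterministic one. By Corollary 4.1, with $n$ types, an equally spaced grid may need exponentially many points in $n$ before its deterministic error falls below order $1/n$.

## 6 Conclusion

In regular tax problems, the worst-case number of income levels is linear in $1/\delta$ with lotteries and exponential without them. Two coefficients of risk aversion suffice for the separation. Our example has negative marginal tax rates on part of the income range and disutilities tailored to each type. We leave open the sharp rates within the log-isoelastic family, and the rates under wage-dependent income caps.

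# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Define the *cost* of a bundle by $K(z)=(c-\underline c)+(\bar y-y)\in[0,2M]$. The resource constraint says that average cost is at most $\bar K=\bar y-\underline c\ge1/M$.

Moving a bundle along the segment toward $\underline z$, until its cost has fallen by $t$, lowers every type's utility by an amount in $[t/M,Mt]$. In particular, $G_\theta=u_\theta-u_\theta(\underline z)$ satisfies $K/M\le G_\theta\le MK\le 2M^2$. We may assume that $\epsilon$ is small in terms of $M$, since otherwise we can give everyone $\underline z$.

For a width $\tau>0$, put each contract $x_\theta$ in *bin* $j_\theta=\lfloor K(x_\theta)/\tau\rfloor$.

**Part (a).** If every contract costs at most $\bar K$, let each type choose her favorite. This is feasible and does not lower welfare.

Otherwise, $G_\theta^*=\max_{\theta'}G_\theta(x_{\theta'})\ge M^{-2}$ for every $\theta$. Hence $G_\theta(x_\theta)\ge(1-\alpha)G_\theta^*$, where $\alpha=M^2\epsilon$. Take $\tau=\sqrt\epsilon$. Keep a contract in bin $j$ with probability

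$$q_j=\frac{\bar K}{\bar K+\epsilon+\tau}\,(1-\alpha)^j,$$

and give $\underline z$ otherwise. This multiplies both $K$ and every $G_\theta$ by $q_j$.

For type $\theta$, a modified contract from a bin above $j_\theta$ is worth at most
$$q_{j_\theta}(1-\alpha)G_\theta^*\le q_{j_\theta}G_\theta(x_\theta).$$
She therefore has a favorite modified contract in a bin no higher than her own. Assign it to her. It costs at most $q_0(K(x_\theta)+\tau)$, so average cost is at most $\bar K$. Finally,

$$1-q_j\le M(\epsilon+\tau)+2M\alpha/\tau\le C\sqrt\epsilon,$$

so each type loses at most $C\sqrt\epsilon$.

**Part (b).** Let $J=\lfloor\log(1/\epsilon)/(4\log M)\rfloor$ and $\tau=2M/J$. Set $t_0=0$ and $t_{j+1}=M^2t_j+M\epsilon$. For $j\le J$ we have $t_j\le\epsilon M^{2j}\le\sqrt\epsilon\le\tau$.

Move each bundle in bin $j$ toward $\underline z$ until its cost has fallen by $t_j$. A type in bin $j$ loses at most $Mt_j$ on her own bundle. She loses at least $t_{j+1}/M=Mt_j+\epsilon$ on any bundle from a higher bin. We can therefore assign her a favorite bundle from a bin no higher than her own. The resulting allocation $(z_\theta)$ is incentive compatible, loses at most $M\sqrt\epsilon$ in welfare, and has average cost at most $\bar K+\epsilon+\tau$.

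If average cost exceeds $\bar K$, choose $K^*$ with $\sum_\theta\pi_\theta\min\{K(z_\theta),K^*\}=\bar K$. Move each bundle that costs more than $K^*$ toward $\underline z$ until it costs $K^*$. A type whose bundle is unchanged keeps it, as it remains a favorite. Every other type chooses a favorite, which costs at most $K^*$. The allocation is now feasible, and the additional loss is at most

$$M\sum_\theta\pi_\theta\,(K(z_\theta)-K^*)_+\le M(\epsilon+\tau).$$

**Part (c).** Let $\tau=\sqrt\epsilon$, $J=2M/\tau$ and $r=M^3J\epsilon=O(\tau)$. Call a bundle *low* if $c<\underline c+r$. By approximate incentive compatibility, the incomes of two low bundles differ by at most $M^2r+M\epsilon$. Their bins thus lie in an interval $[j_1,j_2]$ of length $O(1)$. Merge these bins, and modify the bundles as follows.

- In a bin $j<j_1$, lower $\phi(c)$ by $j\epsilon$. If there is no low bundle, do this in every bin.
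- In the merged bin, move toward $\underline z$ until cost has fallen by $Mj_1\epsilon\le j_1\tau$. Utilities fall by between $j_1\epsilon$ and $M^2j_1\epsilon$.
- In a bin $j>j_2$, lower $\phi(c)$ by $M^2j\epsilon$.

By the choice of $r$, all bundles stay in $Z$. Each type loses at least $\epsilon$ more on any bundle from a higher bin than on her own bundle. Reassign the types and restore the budget as in part (b). The total loss is $O(\tau)$. ∎

### A.2 Proof of Lemma 2.2

Take an optimal deterministic allocation. Consider two types with utilities $u,u'$ and bundles $z=(c,y)$, $z'=(c',y')$. Incentive compatibility gives $|c-c'|\le M^2|y-y'|$.

Let $\sigma=-\partial_yu(z)/\partial_cu(z)$, and define $\sigma'$ likewise. Both

$$\ell=\frac{u(z)-u(z')}{\partial_cu(z)}\qquad\text{and}\qquad \ell'=\frac{u'(z')-u'(z)}{\partial_cu'(z')}$$

are nonnegative. By Taylor's theorem, for some $C_0$ depending only on $M$,

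$$\ell+\ell'\le(\sigma-\sigma')(y'-y)+C_0(y'-y)^2 .$$

Attach to each type the number $\chi=(C_0+1)y-\sigma$. The right-hand side equals

$$(\chi'-\chi)(y'-y)-(y'-y)^2\le(\chi'-\chi)^2/4.$$

The numbers $\chi$ lie in an interval of length at most $C$. Split it into $P$ equal parts, and give all types in one part the cheapest of their bundles. Average cost does not rise, and each type loses at most $CP^{-2}$. The new menu is a subset of the old one, so no type can gain more than $CP^{-2}$ by misreporting. ∎

### A.3 Proof of Theorem 3.1 and Proposition 4.1

We may assume that $P$ is large in terms of $M$. For Theorem 3.1(i), take an optimal lottery allocation. Replace each realized bundle by a mean-preserving lottery over the corners of its grid cell. Resources are unchanged, and every expected utility changes by at most $CP^{-2}$. Now apply Lemma 2.1(a), noting that $\underline z$ is a grid point.

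Theorem 3.1(ii) follows from Lemma 2.2 and Lemma 2.1(a). Proposition 4.1 follows from Lemma 2.2 and Lemma 2.1(b) and (c). ∎

### A.4 A family of economies

From here on, constants $C$ and $b$ depend only on $\rho_A,\rho_B$. For Theorem 3.2, take $\rho_A=1$ and $\rho_B=1/2$; only $\phi_A$ is used there.

Write income as $y=y^*+h\xi$ with $\xi\in[-1,1]$, and let $c\in[1-2h,1+2h]$. Define

$$s(\xi)=1+h(\xi+\xi^2/4),\qquad S_i(c,\xi)=\phi_i(c)-\phi_i(s(\xi)),\quad i\in\{A,B\}.$$

Fix $h\le1/8$ so small that $\phi_i'\in[2/3,4/3]$ on the consumption range and $(\phi_i\circ s)''=h/2+O(h^2)\ge h/3$. Then $(\phi_i\circ s)'\ge h/3$, $|S_i|\le1$, and $S_i$ is concave. Moreover,

$$S_A,\ S_B\text{ and }c-s(\xi)\text{ have the same sign and are within a factor 2 of each other.}\tag{A.1}$$

Each type has a *job* $\xi_\theta$. There are two *heavy* types, $0$ and $H$, each with share $\pi=(1-\nu)/2$:

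$$u_0=S_A-h(1+\xi),\quad\xi_0=-1;\qquad\qquad u_H=S_A,\quad\xi_H=0.$$

The remaining types are *light*. They have shares $\nu w_\theta$, with $\sum w_\theta=1$. A light type in *group* $i\in\{A,B\}$ has utility

$$u_\theta=S_i-a\,p_\theta(\xi),\qquad a=h/400 .$$

Every penalty $p_\theta$ used below is nonnegative and vanishes at $\xi_\theta$ and at $-1$. Its derivative is bounded by $100$ and is $100$-Lipschitz. Hence all disutilities are strictly convex, their derivatives in $\xi$ are at least $h/12$, and $ap_\theta\le h(1+\xi)$.

Set $y^*=1+\frac h4\sum_\theta\pi_\theta\xi_\theta^2$. All these economies are $M$-regular for one constant $M$. The *target allocation* gives each type her job and consumption $s(\xi_\theta)$. It balances the budget and gives everyone utility $0$, and no misreport yields more. Thus $W^D\ge0$.

At a bundle $(c,\xi)$, the resources that type $\theta$ uses in excess of her target are

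$$e_\theta=c-s(\xi_\theta)-h(\xi-\xi_\theta)=c-s(\xi)+\tfrac h4(\xi^2-\xi_\theta^2).\tag{A.2}$$

With $m_\theta=\phi_A'(s(\xi_\theta))$, concavity of $S_A$ gives

$$S_A(c,\xi)\le m_\theta\left[e_\theta-\tfrac h2\,\xi_\theta(\xi-\xi_\theta)\right].\tag{A.3}$$

In particular, $u_H\le e_H$ and $u_0\le m_0e_0$, where $1<m_0\le4/3$.

For a given allocation, let $U_\theta$ be the utility of type $\theta$, and put

$$R=\max\{|U_0|,|U_H|\},\qquad \bar e=\sum_{\text{light }\theta}w_\theta\,\mathbb E_{x_\theta}e_\theta .$$

**Lemma A.1.** Consider a feasible allocation, and suppose that it is deterministic or that all light types are in group $A$.

(i) Every light type has $|U_\theta|\le4R$. In the deterministic case, her bundle also satisfies $|c-s(\xi)|\le8R$ and $ap_\theta(\xi)\le6R$.

(ii) For each $C_1>0$ there is a choice of $\nu>0$, depending only on $C_1$ and $m_0$, with the following property. If $\bar e\ge\delta-C_1R$ for some $\delta>0$, then $W\le-\nu\delta/2$.

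*Proof.* (i) If all light types are in group $A$, then $u_0\le u_\theta\le u_H$ pointwise. Incentive compatibility gives $U_0\le U_\theta\le U_H$.

In the deterministic case, the constraints of type $H$ give $S_A(z_\theta)\le R$ for all $\theta$. At $z_0$ we therefore have $S_A\ge U_0\ge-R$ and $h(1+\xi)=S_A-U_0\le2R$. For a light type in group $i$, (A.1) now yields

$$-4R\le u_\theta(z_0)\le U_\theta\le S_i(z_\theta)\le2R.$$

The claims follow from (A.1) and $ap_\theta=S_i(z_\theta)-U_\theta$.

(ii) Since $u_H\ge u_0$, we have $X=U_H-U_0\ge0$. The resource constraint and part (i) give

$$\pi(U_0/m_0+U_H)+\nu\bar e\le0,\qquad |W-\pi(U_0+U_H)|\le4\nu R .$$

Let $\gamma=2/(1+1/m_0)\in(1,2)$ and $\beta=\gamma-1=1-\gamma/m_0$. Combining the two inequalities,

$$W+\gamma\nu\bar e\le-\pi\beta X+4\nu R .$$

Take $\nu\le1/16$, so that $\pi\ge1/4$. Then
$$2R=X+|U_0+U_H|\le X+4|W|+16\nu R,$$
and hence $R\le X+4|W|$. Therefore

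$$W+\nu\delta\le-\beta X/4+\nu(4+2C_1)(X+4|W|).$$

If also $\nu(4+2C_1)\le\min\{\beta/4,1/8\}$, we obtain $W+\nu\delta\le|W|/2$. This forces $W\le-2\nu\delta/3$. ∎

In both applications, $C_1$ does not depend on $\nu$. Both use the nonnegative function

$$g(t)=t_+^2-(t-1)_+^2,$$

which satisfies $t\min\{t,1\}\le g(t)\le t^2$ for $t\ge0$.

### A.5 Proof of Theorem 3.2

Let $N=2P$ and $\Delta=1/(4N)$. Take $N$ light types in group $A$, with weights $1/N$ and

$$\xi_k=-3/4+k\Delta,\qquad p_k(\xi)=(\xi-\xi_k)_+^2,\qquad k=1,\dots,N.$$

Consider a feasible allocation using at most $P$ incomes. Let $t_k=(\xi-\xi_k)/\Delta$, viewed as a random variable under the contract of type $k$. Treat $H$ as type $N+1$. The constraint that $k+1$ does not mimic $k$ gives $U_{k+1}-U_k\ge a\Delta^2\,\mathbb Eg(t_k)$. Summing over $k$,

$$\sum_k\mathbb Eg(t_k)\le CR/\Delta^2.\tag{A.4}$$

Let $b_k=-h\xi_k/2\in[h/4,h/2]$. By (A.3) and $\mathbb ES_A\ge U_k\ge-4R$,

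$$\mathbb Ee_k\ge-6R+b_k\Delta\,\mathbb E[-t_k+4g(t_k)]-2h\Delta\,\mathbb Eg(t_k).$$

The function $-t+4g(t)$ is at least $-1/16$ everywhere, and at least $1/2$ when $|t|\ge1/2$. Each income level is at distance less than $\Delta/2$ from at most one job. So at least $N/2$ types have $|t_k|\ge1/2$ with probability one. Averaging over $k$ and using (A.4),

$$\bar e\ge\frac\Delta2\left(\frac h8-\frac h{32}\right)-CR .$$

Lemma A.1(ii) gives $W\le-b/P\le W^D-b/P$. ∎

### A.6 Proof of Theorem 4.1

Let $N$ be a positive multiple of 4, to be chosen in Step 3. Put $\Delta=1/(8N)$ and $Q=4P$. The light types are as follows.

*Ladders.* There are two ladders, each with rungs $k=1,\dots,N$. Set $d_k=1-k\Delta$ on the *outer* ladder and $d_k=1/2-k\Delta$ on the *inner* one. Rung $k$ has weight $1/(2N+1)$, job $\xi_k=(-1)^kd_k$, and penalty $p_k=(f_k)_+^2$. Here, writing $x=(-1)^k\xi$,

$$f_k(\xi)=(d_k-x)(d_k+\Delta/2+x)=d_k^2-\xi^2+\tfrac\Delta2(d_k-x).$$

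Thus $p_k$ vanishes whenever $|\xi|\ge d_k+\Delta/2$. On the outer ladder, odd rungs are in group $A$ and even rungs in group $B$. On the inner ladder, the groups are reversed.

*Middle types.* There are $Q$ types in group $A$, each with weight $1/((2N+1)Q)$. For $j=1,\dots,Q$, their jobs and penalties are

$$\xi_j=0.6+\frac{j}{10Q},\qquad p_j(\xi)=(\xi-\xi_j)^2\,(0.64-\xi^2)_+^2 .$$

Fix a feasible deterministic allocation with at most $P$ brackets, and write its bundles as $z_\theta=(\hat c_\theta,\hat\xi_\theta)$. We show that

$$\bar e\ge b/N-CR.\tag{A.5}$$

Since $\bar e$ is bounded, this holds with a large $C$ whenever $R>h/64$. So assume $R\le h/64$.

Call a rung *in place* if $|\hat\xi_k-\xi_k|\le\Delta/4$, and a middle type *in place* if $|\hat\xi_j-\xi_j|\le1/20$. Otherwise the type is *displaced*. Let $N'$ count the displaced rungs on both ladders, and $Q'$ the displaced middle types.

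**Step 1. If $N'>N/4$ or $Q'>Q/4$, then (A.5) holds.**

Put $t_k=f_k(\hat\xi_k)/\Delta$. Rungs $k$ and $k+2$ of a ladder are in the same group, and
$$f_k-f_{k+2}=2\Delta(d_k+d_{k+2})+\Delta^2\ge\Delta.$$
Incentive compatibility therefore gives

$$U_{k+2}-U_k\ge a(p_k-p_{k+2})(\hat\xi_k)\ge a\Delta^2g(t_k).$$

For the last two rungs of each ladder, Lemma A.1(i) gives $a\Delta^2g(t_k)\le ap_k(\hat\xi_k)\le6R$. Summing over all $2N$ rungs and telescoping,

$$\sum g(t_k)\le CR/\Delta^2.\tag{A.6}$$

Let $\Gamma=1024$. We claim that every rung satisfies

$$\hat\xi_k^2-\xi_k^2+\Gamma\Delta\,g(t_k)\ge\frac\Delta8\,\mathbf 1\{k\text{ displaced}\}-\frac\Delta{4\Gamma}.\tag{A.7}$$

Write $x=(-1)^k\hat\xi_k$ and $d=d_k\ge3/8$. There are three cases.

- If $d\le x\le d+\Delta/4$, the rung is in place and the left side is nonnegative.
- If $|x|\ge d+\Delta/4$, then $x^2-d^2\ge\Delta/8$.
- If $-d-\Delta/4<x<d$, then $t_k>0$ and $x^2-d^2\ge-\Delta t_k$. The left side is thus at least $\Delta(-t_k+\Gamma g(t_k))\ge-\Delta/(4\Gamma)$. If the rung is displaced, both factors of $f_k$ are at least $\Delta/4$, and one of them is at least $1/4$. Then $t_k\ge1/16$, so $-t_k+\Gamma g(t_k)\ge2t_k\ge1/8$.

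This proves (A.7).

Now consider a middle type. If $|\hat\xi_j|>3/4$, then $\hat\xi_j^2-\xi_j^2\ge1/20$. If $|\hat\xi_j|\le3/4$, then

$$|\hat\xi_j-\xi_j|\le13\sqrt{p_j(\hat\xi_j)},\tag{A.8}$$

and $\hat\xi_j^2-\xi_j^2\ge-2|\hat\xi_j-\xi_j|$. In both cases, using $p_j(\hat\xi_j)\le6R/a$,

$$\hat\xi_j^2-\xi_j^2\ \ge\ \frac{\mathbf 1\{j\text{ displaced}\}}{20}-39\sqrt{p_j(\hat\xi_j)}\ \ge\ \frac{\mathbf 1\{j\text{ displaced}\}}{20}-\frac1\Gamma-CR.\tag{A.9}$$

Combining (A.2), Lemma A.1(i), (A.6), (A.7) and (A.9),

$$\frac{4(2N+1)}h\,(\bar e+8R)\ge\frac{N'}{64N}+\frac{Q'}{20Q}-\frac2\Gamma-CNR .$$

If $N'>N/4$ or $Q'>Q/4$, the right side is at least $1/512-CNR$. This gives (A.5).

**Step 2. If $N'\le N/4$, every middle type in place is exponentially close to her target.**

By Cauchy's mean value theorem, $S_B=\zeta^{\rho_A-\rho_B}S_A$ for some $\zeta$ between $c$ and $s(\xi)$. A rung in place has $|\hat\xi_k|\ge1/3$, so $|s(\hat\xi_k)-1|\ge h/4$. It also has $|\hat c_k-s(\hat\xi_k)|\le8R\le h/8$. At its bundle, therefore, $\zeta\ge1+h/8$ if $k$ is even, and $\zeta\le1-h/8$ if $k$ is odd.

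Put $\kappa=(1+h/8)^{\rho_A-\rho_B}>1$ and $\eta=\kappa^{-N/4}$. For a rung $k$ in group $i$, let $V_k=S_i(z_k)\ge U_k$. If $k$ is in place, the other group's function $S$ takes the value $r_kV_k$ at $z_k$. By our assignment of groups,

$$0<r_k\le1/\kappa\ \text{ on the outer ladder},\qquad r_k\ge\kappa\ \text{ on the inner ladder}.$$

Let $k<k'$ be rungs in place on the same ladder. Since $|\hat\xi_k|\ge d_k-\Delta/4\ge d_{k'}+\Delta/2$, we have $p_{k'}(\hat\xi_k)=0$. The constraint that $k'$ does not mimic $k$ gives

$$V_{k'}\ge V_k\ \text{ if their groups agree},\qquad V_{k'}\ge r_kV_k\ \text{ otherwise}.$$

On each ladder, at least $N/4$ of the pairs $(1,2),(3,4),\dots,(N-1,N)$ have both rungs in place. The sequence of rungs in place thus changes group at least $N/4$ times. Recall that $|V_k|\le1$.

- On the outer ladder, the negative part of $V$ never increases along this sequence. It shrinks by a factor of at least $\kappa$ at each change of group. So the *last* rung in place, $k_1$, has $V_{k_1}\ge-\eta$.
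- On the inner ladder, the positive part of $V$ never decreases. It grows by a factor of at least $\kappa$ at each change of group. So the *first* rung in place, $k_2$, has $V_{k_2}\le\eta$.

Let $j$ be a middle type in place. Her penalty vanishes at $\hat\xi_{k_1}$, because $|\hat\xi_{k_1}|\ge0.8$. She does not mimic $k_1$, so (A.1) gives

$$S_A(z_j)-ap_j(\hat\xi_j)\ge-2\eta.$$

The penalty of $k_2$ vanishes at $\hat\xi_j$, because $\hat\xi_j\ge0.55$. Rung $k_2$ does not mimic $j$, so $S_A(z_j)\le2\eta$. It follows that $|S_A(z_j)|\le2\eta$ and $ap_j(\hat\xi_j)\le4\eta$. By (A.1) and (A.8),

$$|\hat c_j-s(\hat\xi_j)|\le4\eta,\qquad|\hat\xi_j-\xi_j|\le26\sqrt{\eta/a}.\tag{A.10}$$

**Step 3. Counting brackets.**

Choose $N$ as the smallest positive multiple of 4 such that

$$26\sqrt{\eta/a}\le\frac1{40Q}\qquad\text{and}\qquad 8\eta<\frac h{1600Q^2}.$$

Then $N=O(\log P)$.

Suppose that $N'\le N/4$ and $Q'\le Q/4$. At least $3P$ middle types are then in place, so three of their bundles lie on one line. By (A.10), their incomes $\xi'<\xi''<\xi'''$ are at least $1/(20Q)$ apart. At each of these incomes, the line is within $4\eta$ of $s$. Hence the chord of $s$ from $\xi'$ to $\xi'''$ exceeds $s(\xi'')$ by at most $8\eta$. But $s$ is quadratic, and this excess equals

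$$\frac h4(\xi''-\xi')(\xi'''-\xi'')\ge\frac h{1600Q^2},$$

a contradiction.

Step 1 therefore applies, and (A.5) holds. Lemma A.1(ii) gives $W\le-b/N$, with a smaller constant $b$. Since $W^D\ge0$ and $N=O(\log P)$, the theorem follows. The economy has $4P+2N+2$ types. ∎

### A.7 Proof of Corollary 4.1

Use the construction of Appendix A.6 with a single middle type, so that $Q=1$. In the coordinate $\xi$, the grid is a fixed set of $P$ points. Place her job in $[0.6,0.7]$ at distance at least $1/(20(P+1))$ from this set. Steps 1 and 2 hold for any job in that interval.

Choose $N=O(\log P)$ so that $26\sqrt{\eta/a}<1/(20(P+1))$. If $N'\le N/4$, then (A.10) shows that the middle type cannot be both in place and on the grid. Thus either $N'>N/4$ or $Q'=Q$. Step 1 and Lemma A.1(ii) give the bound, and the economy has $2N+3$ types. ∎
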